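# Scores Suffice to Compute Log-Concave Optimal Transport without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Fan and Lee showed that the score matching loss bounds the Wasserstein distance between a generative model and its data. We ask whether scores can be used to *compute* the Wasserstein distance and the optimal transport map, for which general-purpose methods need resources exponential in the dimension $d$. We prove that they can for any two log-concave distributions with condition number $\kappa$. Our algorithm evaluates the Brenier map to root-mean-square error $\varepsilon$ per coordinate with $\exp(O(\kappa\log^2(2\kappa/\varepsilon)))$ score evaluations, a number independent of $d$. For fixed $\kappa$, the map and the distance are therefore computable to inverse-polynomial absolute error in quasi-polynomial time. At any fixed regularization, the entropic optimal plan can be sampled in polynomial time. Learned scores add an error proportional to the square root of the score matching loss, with a dimension-free constant. The proof rests on a fixed-point equation whose contraction factor, unlike that of Sinkhorn's algorithm, does not deteriorate as the regularization vanishes. We also show that without log-concavity, exponentially many queries can be necessary even when the scores are exponentially accurate at every noise level.

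## 1 Introduction

Score-based generative models [1] represent a distribution by the gradient of its log-density. This representation makes sampling tractable in high dimensions [2, 3], and it has repeatedly been linked to optimal transport. Kwon, Fan and Lee [4] bounded the Wasserstein distance between the model and the data by the square root of the training loss, up to constants and an offset. Khrulkov et al. [5] conjectured that the encoder of a diffusion model is itself the optimal transport map, which turned out to be false [6]. Diffusion Schrödinger bridges [7, 8] aim at optimal couplings through repeated training, but without a bound on the total computational cost.

These works leave a basic question open: *given the scores of two distributions, can we compute the optimal transport between them in high dimensions?*

The difficulty is already present for well-conditioned log-concave distributions, which are easy to sample. The optimal map solves a fully nonlinear equation, the Monge–Ampère equation, and its value at one point depends on both densities everywhere. Grids and empirical measures need exponentially many points to resolve it. To our knowledge, no algorithm was known for this class that reaches a fixed absolute accuracy in time subexponential in $d$.

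We prove the following.

> **Between well-conditioned log-concave distributions, optimal transport can be computed to any per-coordinate accuracy with a dimension-free number of score evaluations.**

The contributions are these.

- (Theorem 1 & Corollary 1) We compute the Brenier map and the Wasserstein distance with a number of score evaluations that is independent of $d$ and quasi-polynomial in $1/\varepsilon$. Learned scores add an error $O(\kappa^{3/2}\sqrt{J_{SM}})$.
- (Corollary 2) The Brenier map is approximated by a network made of a dimension-free number of copies of the two score networks.
- (Theorem 2) For fixed $\kappa$ and fixed regularization, the entropic optimal plan can be sampled in polynomial time.
- (Corollary 3 & Theorem 3) Scores of noised data extend the distance estimate to nonsmooth log-concave distributions that satisfy a transport inequality. For general data, we prove an exponential query lower bound.

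**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The Hessian is $D^2$, and $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ denote positive absolute constants. Running times count score evaluations, arithmetic operations and draws of scalar random variables.

## 2 Preliminaries and related works

### 2.1 Optimal transport and its entropic regularization

Let $\mu=e^{-U}dx$ and $\nu=e^{-V}dy$ be probability measures on $\mathbb R^d$ with finite second moments. The distance $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|_2$ over couplings of $\mu$ and $\nu$. It is attained at $Y=T(X)$, where the *Brenier map* $T=\nabla\phi$ is the gradient of a convex function.

For $\eta>0$, the *entropic plan* $\pi_\eta$, or static Schrödinger bridge, is the coupling that minimizes
$$\tfrac12\mathbb E_\pi\|X-Y\|^2+\eta\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$
There are real-valued functions $f_0,f_1$ such that [9]
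$$\pi_\eta(dx,dy)=\exp\Big(\frac{x\cdot y-f_0(x)-f_1(y)}{\eta}\Big)\mu(dx)\nu(dy).\tag{1}$$

### 2.2 The objective function

The scores are $s_0=-\nabla U$ and $s_1=-\nabla V$. The algorithm may evaluate approximations $\hat s_0,\hat s_1$ at points of its choice. Their score matching loss is
$$J_{SM}=\mathbb E_\mu\|\hat s_0-s_0\|^2+\mathbb E_\nu\|\hat s_1-s_1\|^2 .$$
We use the scores relative to the standard Gaussian,
$$\psi_n(x)=x+s_n(x),\qquad \hat\psi_n(x)=x+\hat s_n(x),$$
where the index $n$ is read modulo $2$.

### 2.3 Related works

**Optimal transport in high dimensions.** Sinkhorn's algorithm [10] is efficient in the number of atoms, but estimating a transport map from samples suffers from the curse of dimensionality [11]. Vacher et al. [12] obtain dimension-free exponents when the order of smoothness grows with $d$, with constants that may be exponential in $d$. Beigi et al. [13] give efficient coordinate-by-coordinate transports from product measures, which need not be optimal. Khoo and Tang [14] analyze convex relaxations for sparse Gaussian and nearly product models. We assume no product or sparsity structure, and only two derivatives of the potentials.

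**Entropic transport.** The closest results show that Sinkhorn's algorithm converges linearly for log-concave marginals [15, 16]. They count exact iterations, each of which involves $d$-dimensional integrals. Even for Gaussians, the number of iterations grows like $1/\eta$, so nesting Monte Carlo estimates to that depth has a cost exponential in $1/\eta$. Our iteration needs only logarithmic depth. The Markov chain that alternates between the conditional laws of an entropic plan is studied in [17], and the use of $\pi_\eta$ as a proxy for $T$ is standard [18].

**Stochastic analysis and nonlinear Monte Carlo.** We use the Föllmer drift [19]. Our energy estimate is in the spirit of the monotonicity method for forward–backward equations [20]. The recursive variance reduction is the multilevel Picard method [21], which has also been applied to contractive Bellman equations [22]. The new step is to put optimal transport into a form where this method applies, with a contraction factor uniform in $\eta$ and $d$. The lower bound uses random codebooks, as Xun and Price [23] do for sampling.

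## 3 Computation in the Wasserstein space

Section 4 explains the method. The proofs are in Appendices A–C.

### 3.1 Assumptions

Fix $\kappa\ge1$ and put $\alpha=2/(\kappa+1)$, so that $1/\kappa\le\alpha\le1$.

**(A1)** $U$ and $V$ are $C^2$, and $\alpha I\preceq D^2U,\,D^2V\preceq(2-\alpha)I$.

Any two potentials with Hessians between $mI$ and $\kappa mI$ take this form after a common dilation.

**(A2)** $\hat\psi_0$ and $\hat\psi_1$ are $(1-\alpha)$-Lipschitz.

Exact scores satisfy (A2) by (A1). Learned scores need not be gradients. This assumption plays the role of the one-sided Lipschitz condition in [4], and is stronger.

**(A3)** The vectors $s_0(0),s_1(0),\hat s_0(0),\hat s_1(0)$ have norm at most $\kappa\sqrt d$.

This places the origin near the modes. For fixed $\kappa$, samples have norm of order $\sqrt d$, so an error $\varepsilon\sqrt d$ is a relative error of order $\varepsilon$.

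### 3.2 The main results

Let $X\sim\mu$. The algorithm receives an input $\hat X$ with $\Delta:=\|\hat X-X\|_2\le\sqrt d$. The main case is $\hat X=X$.

**Theorem 1.** *Assume (A1)–(A3) and let $\varepsilon\in(0,1]$. The algorithm of Section 3.3 returns $\hat Y$ such that*
$$\|\hat Y-T(X)\|_2\le\varepsilon\sqrt d+9\kappa^{3/2}\big(\sqrt{J_{SM}}+\Delta\big).$$
*It uses at most*
$$N(\kappa,\varepsilon)=\exp\big(C\kappa\log^2(2\kappa/\varepsilon)\big)$$
*score evaluations, and at most $d\,N(\kappa,\varepsilon)$ other operations in expectation.*

**Corollary 1.** *Assume (A1) and (A3). From exact scores alone, one can compute $\hat W$ with*
$$\|\hat W-W_2(\mu,\nu)\|_2\le\varepsilon\sqrt d$$
*within the same bounds, for a larger $C$. In particular, absolute error $\delta\in(0,1]$ is reached in expected time $\exp(C\kappa\log^2(2\kappa d/\delta))$.*

**Corollary 2.** *Assume (A1)–(A3). There is a deterministic feedforward circuit $\hat T$ with at most $N(\kappa,\varepsilon)$ gates, each equal to $\hat s_0$ or $\hat s_1$, such that*
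$$\|\hat T-T\|_{L^2(\mu)}\le\varepsilon\sqrt d+9\kappa^{3/2}\sqrt{J_{SM}}.$$
*Each gate input, and the output, is a constant vector plus a linear combination of $x$ and earlier gate outputs with scalar coefficients.*

**Remark 1.** Under these assumptions, any statistical guarantee for score matching becomes a guarantee for estimating the Brenier map. The two scores are trained separately, and no further training is needed.

Theorem 1 follows from a result for the entropic plan.

**Theorem 2.** *Assume (A1)–(A3). Let $\eta>0$, $\varepsilon\in(0,1]$ and $\Gamma=2\kappa(1+4/\eta)$. The output $\hat Y$ can be realized jointly with a vector $Y$ such that $(X,Y)\sim\pi_\eta$ and*
$$\|\hat Y-Y\|_2\le\varepsilon\sqrt d+9\kappa^{3/2}\big(\sqrt{J_{SM}}+\Delta\big).$$
*The number of score evaluations is at most $(\Gamma/\varepsilon)^{C\kappa\log\Gamma}$. The expected number of other operations is at most $d$ times this bound.*

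For fixed $\kappa$ and $\eta$, the choice $\varepsilon=\delta/\sqrt d$ gives a running time polynomial in $d/\delta$.

### 3.3 The algorithm

Define $q\in(0,1)$ by $1/q-q=\eta$, and put
$$\sigma^2=1-q^2=q\eta,\qquad \Lambda=\frac{1+q}{1-q}=\frac{2+\sqrt{4+\eta^2}}{\eta}\le1+\frac4\eta,$$
$$M=\lceil144\kappa\Lambda^2\rceil,\qquad L=\lceil4\kappa\log(32\kappa^4\Lambda/\varepsilon)\rceil .$$
For a point $x$ and a path $B$ in $\mathbb R^d$, let
$$O_n(x,B)=q^nx+\sigma\sum_{m=0}^{n-1}q^{n-1-m}(B_{m+1}-B_m).$$
When $B$ is Brownian, this is the forward chain of a diffusion model.

**Procedure $\mathsf A^\ell(n,B)$,** for $\ell\ge0$ and $n\ge1$.

1. Set $a=O_n(\hat X,B)$.
2. For each $m=0,\dots,\ell-1$, repeat the following $M^{\ell-m}$ times with fresh randomness.
   - Draw independent $i,j\in\{0,1,\dots\}$, each taking the value $r$ with probability $(1-q)q^r$. Draw $\tau$ uniformly from $[0,1]$. If $i\ge n$, skip this repetition.
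   - Put $k=n-i+j$. Let $B'$ agree with $B$ up to time $n-i-\tau$ and have new Brownian increments afterwards.
   - Compute $v=\hat\psi_k(\mathsf A^m(k,B'))-\hat\psi_k(\mathsf A^{m-1}(k,B'))$, omitting the second term if $m=0$.
   - Add $(-1)^j\Lambda v/M^{\ell-m}$ to $a$.
3. Return $a$.

The output is $\hat Y=\mathsf A^L(1,B)$, where $B$ is a Brownian motion independent of the input. Paths are sampled only at the finitely many times at which they are used. For Theorem 1, we run the algorithm with $\eta=\varepsilon^2/(8\sqrt\kappa)$ and accuracy $\varepsilon/2$.

### 3.4 Beyond well-conditioned distributions

Scores of noised data remove the need for smoothness and strong convexity.

**Corollary 3.** *Let $\mu,\nu$ be log-concave with second moments at most $d$. Suppose that each $p\in\{\mu,\nu\}$ satisfies Talagrand's inequality $W_2^2(\cdot,p)\le2C_T\,\mathrm{KL}(\cdot\|p)$. For $\varepsilon\in(0,1]$, one can estimate $W_2(\mu,\nu)$ to root-mean-square error $8\varepsilon\sqrt d$ from the exact scores of $\mu*\mathcal N(0,\varepsilon^2I)$ and $\nu*\mathcal N(0,\varepsilon^2I)$. The number of evaluations is $N(1+(1+C_T)\varepsilon^{-4},\varepsilon)$, independently of $d$.*

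Some structural assumption is necessary. A diffusion model for $\nu$ approximates the denoisers
$$m_t(v)=\mathbb E[Y\mid tY+Z=v],\qquad t>0,$$
where $Y\sim\nu$ and $Z\sim\gamma$ are independent. This is equivalent to approximating the scores $t\,m_t(v)-v$. Such a model suffices for sampling with polynomially many queries [2], but it does not suffice for optimal transport.

**Theorem 3.** *Let $d$ be a sufficiently large multiple of $101$. Consider any randomized algorithm that receives $X\sim\gamma$ and makes at most $e^{cd}$ adaptive queries $(t,v)\mapsto\hat m_t(v)$. There are a distribution $\nu$ supported in the ball of radius $C\sqrt d$ and an oracle with*
$$\sup_{t>0}\mathbb E\|\hat m_t(tY+Z)-m_t(tY+Z)\|^2\le e^{-cd}$$
*for which the output satisfies $\|\hat Y-T(X)\|_2\ge c\sqrt d$. Here $T$ is the Brenier map from $\gamma$ to $\nu$.*

## 4 The main idea of the proofs

Start from $A_0=X$ and alternately sample the two conditional laws of $\pi_\eta$. This gives a Markov chain with $(A_0,A_1)\sim\pi_\eta$, in which $A_n$ has law $\mu$ for even $n$ and law $\nu$ for odd $n$. Its transitions involve the unknown functions $f_0,f_1$. We generate each transition by a diffusion, and then eliminate $f_0,f_1$ in favor of the scores at *future* states of the chain.

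Given a filtration $(\mathcal F_t)_{t\ge0}$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\mathcal H$ be the Hilbert space of adapted $\mathbb R^d$-valued sequences $u=(u_n)_{n\ge1}$ with finite norm
$$\|u\|_{\mathcal H}^2=(1-w)\sum_{n\ge1}w^{n-1}\|u_n\|_2^2,\qquad w=1-\frac\alpha4(1-q).$$
Define a linear operator by
$$(\mathcal Ru)_n=\sigma^2\sum_{i=0}^{n-1}\sum_{j\ge0}q^i(-q)^j\int_{n-i-1}^{n-i}\mathbb E_t[u_{n-i+j}]\,dt.\tag{2}$$
The series converges in $L^2$ because $q<\sqrt w$. We write $\psi(u)=(\psi_n(u_n))_{n\ge1}$, and likewise for $\hat\psi$.

**Proposition 1.** *There are a filtration, with $(X,\hat X)$ measurable at time $0$, and a Brownian motion $B$ in this filtration, such that $A=(A_n)_{n\ge1}$ belongs to $\mathcal H$ and*
$$A=O(X,B)+\mathcal R\psi(A).\tag{3}$$

The absolute values of the coefficients in (2) sum to nearly $\Lambda\approx4/\eta$ for large $n$ and small $\eta$. The triangle inequality therefore gives no contraction. However, the alternating signs produce a telescoping energy estimate.

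**Proposition 2.** *For every $\eta>0$ and every $d$, we have $\|\mathcal Ru\|_{\mathcal H}\le\theta^{-1}\|u\|_{\mathcal H}$, where $\theta=1-\alpha/2$.*

Since $1-\alpha\le\theta^2$, the right side of (3) is a $\theta$-contraction in $A$, however small $\eta$ is. Logarithmically many iterations thus suffice. The algorithm carries them out by Monte Carlo, estimating $\mathbb E_t$ by resampling the path after time $t$.

## 5 Discussions

**Polynomial time.** For unregularized transport, our bound is quasi-polynomial and not polynomial. There are $O(\kappa\log(2\kappa/\varepsilon))$ levels, and each costs a factor polynomial in $\kappa/\eta$, because the Monte Carlo estimator does not exploit the cancellation in Proposition 2. We do not know whether this loss can be removed.

**The condition number.** The exponent grows with $\kappa$, and the constants are large. The results establish complexity bounds, and we make no claim that the algorithm is practical. Whether polynomial dependence on $\kappa$ is possible remains open.

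## 6 Conclusion

For well-conditioned log-concave distributions, the two scores give access to the Wasserstein distance, the Brenier map and the entropic plan without the curse of dimensionality. The score matching loss controls the error in the computed couplings. For general distributions, optimal transport can be exponentially harder than sampling from the same diffusion model.

## Appendix A. Proofs of Theorems 1 and 2 and the corollaries

### A.1 Proofs

**Proof of Theorem 2.** Work on the space of Proposition 1. Put $Y=A_1$ and $\hat O=O(\hat X,B)$, and run the algorithm with this $B$. By (A2) and Proposition 2, the map $u\mapsto\hat O+\mathcal R\hat\psi(u)$ is a $\theta$-contraction of $\mathcal H$. Let $\tilde A$ be its fixed point.

*Step 1: score and input errors.* Put $u=\hat\psi(\tilde A)-\psi(A)$. Then
$$\tilde A_n-A_n=q^n(\hat X-X)+(\mathcal Ru)_n .$$
Each $A_n$ has law $\mu$ or $\nu$, so $\|\hat\psi(A)-\psi(A)\|_{\mathcal H}\le\sqrt{J_{SM}}$. Hence
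$$\|u\|_{\mathcal H}\le(1-\alpha)\|\tilde A-A\|_{\mathcal H}+\sqrt{J_{SM}}\le\Delta+\theta\|u\|_{\mathcal H}+\sqrt{J_{SM}} .$$
This gives $\|u\|_{\mathcal H}\le2\kappa(\sqrt{J_{SM}}+\Delta)$. By Lemma 1(b),
$$\|\tilde A_1-Y\|_2\le9\kappa^{3/2}\big(\sqrt{J_{SM}}+\Delta\big).\tag{4}$$

*Step 2: the initial error.* Integration by parts, (A1) and (A3) give
$$d=\mathbb E[X\cdot\nabla U(X)]\ge\alpha\|X\|_2^2-\kappa\sqrt d\,\|X\|_2,$$
so $\|X\|_2\le2\kappa^2\sqrt d$. Since $\|\hat O_n\|_2^2=q^{2n}\|\hat X\|_2^2+(1-q^{2n})d$, we have $\|\hat O\|_{\mathcal H}\le3\kappa^2\sqrt d$. Therefore
$$\|\hat\psi(\hat O)\|_{\mathcal H}\le4\kappa^2\sqrt d,\qquad\|\hat O-\tilde A\|_{\mathcal H}\le\frac{\|\hat\psi(\hat O)\|_{\mathcal H}}{\theta(1-\theta)}\le D:=16\kappa^3\sqrt d .$$

*Step 3: the Monte Carlo error.* Let $\xi$ denote the internal randomness of the procedure, which is independent of the filtration. The variable $\mathsf A^\ell_n=\mathsf A^\ell(n,B)$ is a function of $\hat X$, $B|_{[0,n]}$ and $\xi$. Put
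$$v^0=\hat\psi(\hat O),\qquad v^m=\hat\psi(\mathsf A^m)-\hat\psi(\mathsf A^{m-1})\quad(m\ge1),$$
$$e_\ell^2=\mathbb E_\xi\|\mathsf A^\ell-\tilde A\|_{\mathcal H}^2,\qquad b_m^2=\mathbb E_\xi\|v^m\|_{\mathcal H}^2 .$$
Then $e_0,b_0\le D$, and $b_m\le e_m+e_{m-1}$ for $m\ge1$.

Consider one repetition at level $m$, and condition on $(i,j,\tau)$ with $i<n$. The pair $(\hat X,B')$ has the law of $(\hat X,B)$. The increments of $B$ after time $t=n-i-\tau$ are independent of $\mathcal F_t$. Thus averaging $v$ over the new increments and the recursive calls gives $\mathbb E_t[\mathbb E_\xi v^m_k]$.

Since $\Lambda(1-q)^2=\sigma^2$, comparison with (2) shows that $\mathbf 1_{i<n}(-1)^j\Lambda v$ has conditional mean $(\mathcal R\,\mathbb E_\xi v^m)_n$ given $(\hat X,B)$. The sum over $m$ telescopes:
$$\mathbb E_\xi\mathsf A^\ell=\hat O+\mathcal R\,\mathbb E_\xi\hat\psi(\mathsf A^{\ell-1}).$$
Hence $\|\mathbb E_\xi\mathsf A^\ell-\tilde A\|_{\mathcal H}\le\theta e_{\ell-1}$.

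By Lemma 1(a), the second moments of $\mathbf 1_{i<n}(-1)^j\Lambda v$, summed over $n$ with the weights of $\mathcal H$, total at most $2\Lambda^2b_m^2$. The repetitions are independent given $(\hat X,B)$, so their variances add. We obtain
$$e_\ell^2\le\theta^2e_{\ell-1}^2+2\Lambda^2\sum_{m=0}^{\ell-1}M^{m-\ell}b_m^2.\tag{5}$$

Let $\vartheta=1-\alpha/4\ge3/4$. We claim that $e_\ell\le D\vartheta^\ell$. If this holds below $\ell$, then $b_m\le3D\vartheta^m$ for $m<\ell$. As $M\vartheta^2\ge2$, inequality (5) gives
$$e_\ell^2\le D^2\vartheta^{2\ell-2}\big(\theta^2+36\Lambda^2/M\big)\le D^2\vartheta^{2\ell},$$
because $36\Lambda^2/M\le\alpha/4\le\vartheta^2-\theta^2$. This proves the claim.

Finally, $1/(1-w)\le4\kappa\Lambda$, so the choice of $L$ gives
$$\|\hat Y-\tilde A_1\|_2\le\frac{e_L}{\sqrt{1-w}}\le32\kappa^4\Lambda e^{-L/(4\kappa)}\sqrt d\le\varepsilon\sqrt d .$$
Together with (4), this is the error bound.

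*Step 4: the cost.* Let $N_\ell$ be one plus the maximal number of score evaluations in a call at level $\ell$. Then $N_0=1$ and, with $N_{-1}=0$,
$$N_\ell\le1+\sum_{m<\ell}M^{\ell-m}(N_m+N_{m-1}).$$
Induction gives $N_\ell\le(3M)^\ell$. The same bound holds for the number of calls, and $(3M)^L\le(\Gamma/\varepsilon)^{C\kappa\log\Gamma}$.

All the triples $(i,j,\tau)$ can be drawn in advance. Along a chain of nested calls, the index $n$ increases by at most $j$ per call, so its expectation is at most $1+L\Lambda$. The Brownian motions are needed only at the branching times and at integers up to these indices. Sampling them and forming all the sums takes an expected $(3M)^{CL}$ vector operations. Enlarging $C$ completes the proof. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\eta=\varepsilon^2/(8\sqrt\kappa)$ and accuracy $\varepsilon/2$. Lemma 3 gives $\|Y-T(X)\|_2\le\varepsilon\sqrt d/2$. The cost bound follows from $\log\Gamma\le C\log(2\kappa/\varepsilon)$. ∎

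**Proof of Corollary 1.** By [25, Theorem 1], $K$ Langevin steps of size $h\le1$ started at $0$ produce a law within Wasserstein distance
$$(1-\alpha h)^K\|X\|_2+1.65\,\kappa\sqrt{hd}$$
of $\mu$. Thus a number of score evaluations polynomial in $\kappa/\varepsilon$ produces $\hat X$ with $\Delta\le\varepsilon\sqrt d/(40\kappa^{3/2})$.

Apply Theorem 1 with accuracy $\varepsilon/4$ to $n=\lceil16\kappa^2/\varepsilon^2\rceil$ independent such inputs. Put
$$\hat W^2=\frac1n\sum_{r=1}^n\|\hat X_r-\hat Y_r\|^2,\qquad\bar W^2=\frac1n\sum_{r=1}^n\|X_r-T(X_r)\|^2 .$$
The triangle inequality gives $\|\hat W-\bar W\|_2\le\varepsilon\sqrt d/2$.

Write $W=W_2(\mu,\nu)$. If $W=0$, then $\bar W=0$ and we are done. Otherwise, note that $x\mapsto x-T(x)$ is $\sqrt\kappa$-Lipschitz by (6) below. The Poincaré constant of $\mu$ is at most $1/\alpha\le\kappa$, so $\mathrm{Var}(\|X-T(X)\|^2)\le4\kappa^2W^2$. Since $|\bar W-W|\le|\bar W^2-W^2|/W$, we get $\|\bar W-W\|_2\le2\kappa/\sqrt n\le\varepsilon/2$.

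For the last assertion, take $\varepsilon=\delta/\sqrt d$. ∎

**Proof of Corollary 2.** Take $\hat X=X$. All random choices of the algorithm, including $B$, are independent of $X$. Fix a realization whose mean squared error is at most the average. The algorithm is then a circuit of the stated form. ∎

**Proof of Corollary 3.** Let $p\in\{\mu,\nu\}$ and $\delta=\varepsilon^2/(1+C_T)$. Define
$$p_\varepsilon=p*\mathcal N(0,\varepsilon^2I),\qquad p'\propto e^{-\delta\|x\|^2/2}p_\varepsilon .$$
Talagrand's inequality tensorizes and passes to Lipschitz images [26], so $p_\varepsilon$ satisfies it with constant $C_T+\varepsilon^2$. By Jensen's inequality,
$$\mathrm{KL}(p'\|p_\varepsilon)\le-\log\mathbb E_{p_\varepsilon}e^{-\delta\|x\|^2/2}\le\delta d .$$
Hence $W_2(p,p')\le(1+\sqrt2)\varepsilon\sqrt d$.

The measure $p_\varepsilon$ is log-concave, and its score is $\varepsilon^{-2}$-Lipschitz with mean zero. So the score of $p'$ has norm at most $\varepsilon^{-2}\sqrt{2d}$ at the origin, and
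$$\delta I\preceq-D^2\log p'\preceq(\delta+\varepsilon^{-2})I .$$
After dilation by $(\delta+\varepsilon^{-2}/2)^{1/2}\ge2^{-1/2}$, assumptions (A1) and (A3) hold with $\kappa=1+(1+C_T)\varepsilon^{-4}$. Corollary 1 then estimates $W_2(\mu',\nu')$ within $\sqrt2\,\varepsilon\sqrt d$. The triangle inequality concludes. ∎

### A.2 Technical lemmas

**Lemma 1.** *Let $i,j$ be the geometric variables of the algorithm.*

*(a) For every nonnegative sequence $(z_k)_{k\ge1}$,*
$$\sum_{n\ge1}w^{n-1}\,\mathbb E[\mathbf 1_{i<n}\,z_{n-i+j}]\le2\sum_{k\ge1}w^{k-1}z_k .$$
*In particular, $\mathcal R$ is a bounded operator on $\mathcal H$.*

*(b) For $u\in\mathcal H$, we have $\|(\mathcal Ru)_1\|_2\le4\sqrt\kappa\,\|u\|_{\mathcal H}$.*

*Proof.* (a) For fixed $i,j$, substitute $k=n-i+j$ and use $w^{n-1}\le w^{-j}w^{k-1}$. Since $w-q\ge\frac34(1-q)$, we have $\mathbb Ew^{-j}=w(1-q)/(w-q)\le2$. Boundedness follows by taking $z_k=\|u_k\|_2^2$, because Jensen's inequality in (2) gives
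$$\|(\mathcal Ru)_n\|_2^2\le\Lambda^2\,\mathbb E[\mathbf 1_{i<n}z_{n-i+j}].$$

(b) We have $1-q^2/w\ge w-q^2\ge\frac34\sigma^2$. By the Cauchy–Schwarz inequality,
$$\|(\mathcal Ru)_1\|_2^2\le\sigma^4\Big(\sum_{j\ge0}q^j\|u_{1+j}\|_2\Big)^2\le\frac{\sigma^4\|u\|_{\mathcal H}^2}{(1-q^2/w)(1-w)}\le\frac{32}{3\alpha}\|u\|_{\mathcal H}^2 .\qquad∎$$

**Lemma 2.** *The functions $f_0,f_1$ in (1) can be chosen smooth and convex, with bounded Hessians.*

*Proof.* The first marginal constraint says that, almost everywhere,
$$f_0(x)=\eta\log\int e^{(x\cdot y-f_1(y))/\eta}\,\nu(dy).$$
The right side is convex and finite almost everywhere, hence finite everywhere. As a logarithmic Laplace transform, it is smooth. Take it as the definition of $f_0$, and do the same for $f_1$.

The conditional law $\pi_\eta(dy\mid x)$ is then $\alpha$-strongly log-concave, so its covariance is at most $I/\alpha$. This covariance equals $\eta D^2f_0(x)$. The argument for $f_1$ is symmetric. ∎

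**Lemma 3.** *If $(X,Y)\sim\pi_\eta$, then $\|Y-T(X)\|_2^2\le2\sqrt\kappa\,\eta d$.*

*Proof.* Let $G=f_1+\eta V$, and let $G^*$ be its convex conjugate. Given $X=x$, the density of $Y$ is proportional to $e^{-F}$, where $F(y)=(G(y)-x\cdot y)/\eta$. Let $y_x$ minimize $F$. Convexity and integration by parts give
$$\mathbb E[F(Y)\mid X=x]-F(y_x)\le\mathbb E[\nabla F(Y)\cdot(Y-y_x)\mid X=x]=d .$$
Thus $\mathbb E[G^*(X)+G(Y)-X\cdot Y]\le\eta d$. Since $T(X)$ has the law of $Y$, Fenchel's inequality yields
$$\mathbb E[X\cdot T(X)]-\mathbb E[X\cdot Y]\le\eta d .$$

Caffarelli's contraction theorem (see [24]) states that $D^2U\preceq bI$ and $D^2V\succeq aI$ imply $D^2\phi\preceq\sqrt{b/a}\,I$. Under (A1), it gives
$$0\preceq D^2\phi\preceq\sqrt\kappa\,I.\tag{6}$$
Consequently,
$$\frac{\|y-T(x)\|^2}{2\sqrt\kappa}\le\phi(x)+\phi^*(y)-x\cdot y .$$
Integrate against $\pi_\eta$ and use $\mathbb E\phi(X)+\mathbb E\phi^*(Y)=\mathbb E[X\cdot T(X)]$. ∎

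## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Define
$$h_0(x)=\exp\Big(\frac{\|x\|^2}{2\sigma^2}-\frac{f_0(x)}\eta-U(x)\Big),\qquad h_1(y)=\exp\Big(\frac{\|y\|^2}{2\sigma^2}-\frac{f_1(y)}\eta-V(y)\Big),$$
with indices again read modulo $2$. Since $q/\sigma^2=1/\eta$, the Lebesgue density of $\pi_\eta$ is
$$h_0(x)h_1(y)\exp\Big(-\frac{\|x\|^2}2-\frac{\|y-qx\|^2}{2\sigma^2}\Big).\tag{7}$$
The exponential factor is symmetric in $x$ and $y$.

For $z\in\mathbb R^d$ and $0<v\le\sigma^2$, consider the probability density proportional to $h_n(y)e^{-\|y-z\|^2/(2v)}$. By Lemma 2, it is strongly log-concave with a Lipschitz score. Its score therefore has mean zero. That is, under this density,
$$\mathbb E[Y-z]=v\,\mathbb E[\nabla\log h_n(Y)].\tag{8}$$

Construct the chain $(A_n)$ from $A_0=X$ using new independent randomness. By (7), its transition density from $A_n$ is proportional to $h_{n+1}(y)e^{-\|y-qA_n\|^2/(2\sigma^2)}$. For each $n$, independently join $qA_n$ to $A_{n+1}$ by a Brownian bridge $(S^n_r)_{0\le r\le1}$ with variance parameter $\sigma^2$. Let $\mathcal F_{n+r}$ be generated by $(X,\hat X)$, the earlier bridges and $S^n|_{[0,r]}$. Put
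$$g_n=\nabla\log h_n(A_n).$$
Both $(A_n)$ and $(g_n)$ are bounded in $L^2$.

*The backward equation.* Integrating (7) over $y$ gives
$$e^{-U(x)}=h_0(x)\,e^{-\|x\|^2/2}\int h_1(y)e^{-\|y-qx\|^2/(2\sigma^2)}dy .$$
Take the gradient of the logarithm and apply (8) with $z=qx$ and $v=\sigma^2$. Do the same for the other marginal. The result is
$$\psi_n(A_n)=g_n+q\,\mathbb E_ng_{n+1}.$$
Iterating, and using $q<1$, we obtain
$$g_n=\sum_{j\ge0}(-q)^j\,\mathbb E_n[\psi_{n+j}(A_{n+j})].\tag{9}$$

*The forward equation.* Given $\mathcal F_n$, the law of $S^n$ is that of a Brownian motion from $qA_n$ with variance parameter $\sigma^2$, reweighted by $h_{n+1}$ of its endpoint. Hence, for $r<1$, the law of $A_{n+1}$ given $\mathcal F_{n+r}$ has density proportional to
$$h_{n+1}(y)\exp\Big(-\frac{\|y-S_r^n\|^2}{2\sigma^2(1-r)}\Big).$$
Given its endpoint, the bridge has the integrable drift $(A_{n+1}-S_r^n)/(1-r)$. By (8), the conditional expectation of this drift given $\mathcal F_{n+r}$ is $\sigma^2\mathbb E_{n+r}g_{n+1}$. It follows that $B_0=0$ and
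$$\sigma(B_{n+r}-B_n):=S_r^n-qA_n-\sigma^2\int_n^{n+r}\mathbb E_tg_{n+1}\,dt$$
define a continuous $(\mathcal F_t)$-martingale $B$ with quadratic variation $tI$. By Lévy's characterization, $B$ is an $(\mathcal F_t)$-Brownian motion. At $r=1$, we get
$$A_{n+1}=qA_n+\sigma(B_{n+1}-B_n)+\sigma^2\int_n^{n+1}\mathbb E_tg_{n+1}\,dt .$$
Solving this recursion and inserting (9) gives (3). ∎

**Proof of Proposition 2.** Let $a=\mathcal Ru$, which lies in $\mathcal H$ by Lemma 1. Put $a_0=0$ and $g_n=\sum_{j\ge0}(-q)^j\mathbb E_nu_{n+j}$. Then
$$u_n=g_n+q\,\mathbb E_ng_{n+1},\qquad a_{n+1}=qa_n+\sigma^2\int_n^{n+1}\mathbb E_tg_{n+1}\,dt.\tag{10}$$
Let $c_n=\mathbb E[a_n\cdot a_{n+1}]$, so that $c_0=0$.

Fix $n\ge0$ and write $g^\circ=g_{n+1}-\mathbb E_ng_{n+1}$. Split $a_{n+1}=\bar a+a^\circ$, where
$$\bar a=\mathbb E_na_{n+1}=qa_n+\sigma^2\mathbb E_ng_{n+1},\qquad a^\circ=\sigma^2\int_n^{n+1}\mathbb E_tg^\circ\,dt .$$
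Conditional expectations are orthogonal projections. With Jensen's inequality, this gives
$$\sigma^2\,\mathbb E[a^\circ\cdot g_{n+1}]=\sigma^4\int_n^{n+1}\|\mathbb E_tg^\circ\|_2^2\,dt\ge\|a^\circ\|_2^2 .$$
Also,
$$\sigma^2\,\mathbb E[\bar a\cdot g_{n+1}]=\mathbb E[\bar a\cdot(\bar a-qa_n)]=\|\bar a\|_2^2-qc_n .$$
Adding these two relations yields
$$\sigma^2\,\mathbb E[a_{n+1}\cdot g_{n+1}]\ge\|a_{n+1}\|_2^2-qc_n.\tag{11}$$
Pairing the second equation of (10) with $a_n$ yields
$$\sigma^2\,\mathbb E[a_n\cdot g_{n+1}]=c_n-q\|a_n\|_2^2.\tag{12}$$

For $n\ge1$, add (11) at index $n-1$ to $q$ times (12). By the first equation of (10) and $\sigma^2=1-q^2$,
$$\mathbb E[a_n\cdot u_n]\ge\|a_n\|_2^2+\frac q{\sigma^2}(c_n-c_{n-1}).\tag{13}$$

Multiply (13) by $(1-w)w^{n-1}$ and sum over $n\ge1$. We have
$$\sum_{n\ge1}w^{n-1}(c_n-c_{n-1})=(1-w)\sum_{n\ge1}w^{n-1}c_n\ge-w^{-1/2}\|a\|_{\mathcal H}^2,$$
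where the Cauchy–Schwarz inequality gives both absolute convergence and the last bound. Therefore
$$\langle a,u\rangle_{\mathcal H}\ge\Big(1-\frac{q(1-w)}{\sigma^2\sqrt w}\Big)\|a\|_{\mathcal H}^2=\Big(1-\frac{\alpha q}{4(1+q)\sqrt w}\Big)\|a\|_{\mathcal H}^2\ge\theta\|a\|_{\mathcal H}^2,$$
since $w\ge3/4$. The Cauchy–Schwarz inequality now gives $\theta\|a\|_{\mathcal H}\le\|u\|_{\mathcal H}$. ∎

## Appendix C. Proof of Theorem 3

Let $d=101n$. Split the coordinates into blocks $b=1,2$ of sizes $n_1=n$ and $n_2=100n$. Let $\nu_0$ be the centered Gaussian with variances $\lambda_1=35$ and $\lambda_2=1/50$ on these blocks. Put
$$r_b=\sqrt{\frac{\lambda_b}{1+\lambda_b}},\qquad K=\Big\lceil\prod_b(1+\lambda_b)^{n_b/2}\Big\rceil .$$
Let $\nu$ be uniform on $K$ independent samples from $\nu_0$, called atoms. "For most $\nu$" means with probability $1-o(1)$ as $n\to\infty$. For most $\nu$, all atoms have norm at most $C\sqrt d$, and $\mathbb E_\nu\|Y_b\|^2=(1+o(1))\lambda_bn_b$.

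We use the soft covering lemma [27, Section VII]. For any channel with information density $\imath$ under the input $\nu_0$, and any real $a$, the expected total variation distance between the outputs of $\nu$ and $\nu_0$ is at most
$$\mathbb P(\imath>a)+\tfrac12\sqrt{e^a/K}.$$
For the channel $(t_bY_b+Z_b)_{b=1,2}$ with fixed $t_1,t_2$, the information density is a sum of independent subexponential variables. Its mean is $\frac12\sum_bn_b\log(1+t_b^2\lambda_b)$. So, for most $\nu$, the two outputs are exponentially close in total variation whenever
$$\sum_bn_b\log(1+t_b^2\lambda_b)<\sum_bn_b\log(1+\lambda_b).\tag{14}$$

*Step 1: the Brenier map often selects a hidden atom.* Take $t_1^2\lambda_1=8$ and $t_2^2\lambda_2=0.034$. The left side of (14) is below $5.55n$, and the right side exceeds $5.56n$. For $Y\sim\nu$, the vector with blocks
$$\tilde X_b=\frac{t_bY_b+Z_b}{\sqrt{1+t_b^2\lambda_b}}$$
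is thus exponentially close to $\gamma$ in total variation. Moreover,
$$\frac1n\mathbb E[\tilde X\cdot Y]=\sqrt{35\cdot\frac89}+100\sqrt{\frac1{50}\cdot\frac{0.034}{1.034}}+o(1)>8.14 .$$
Couple $\tilde X$ maximally with a standard Gaussian. Optimality of $T$ then gives $\mathbb E[X\cdot T(X)]\ge8.1n$ for most $\nu$.

Given $X$, call a point $y$ *hidden* if $\cos\angle(y_b,X_b)\ge r_b+0.01$ for some $b$. By the Cauchy–Schwarz inequality, the event that $T(X)$ is not hidden contributes at most
$$(1+o(1))\sum_bn_b\sqrt{\lambda_b}\,(r_b+0.01)<8.02n$$
to $\mathbb E[X\cdot T(X)]$. Since $\mathbb E(X\cdot T(X))^2\le Cd^2$, there is an absolute constant $p_0>0$ such that, for most $\nu$,
$$\mathbb P(T(X)\text{ is hidden})\ge p_0.\tag{15}$$

*Step 2: the oracle.* Fix a small constant $\delta>0$, chosen in Step 3. Call $y$ *compatible* with $v$ if $\cos\angle(y_b,v_b)\ge r_b-2\delta$ for both blocks, where the cosine with a zero vector is $0$.

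For $t\le1-\delta$, the oracle returns the denoiser $m_t^0$ of $\nu_0$. To check its accuracy, put $t_*=1-\delta/2$ and $a=t/t_*$. With an independent $Z'\sim\gamma$, define
$$S_*=t_*Y+Z,\qquad S=aS_*+\sqrt{1-a^2}\,Z',\qquad\Xi=\frac{S_*-aS}{t_*-at}.$$
The denominator is at least $\delta/2$. Under either prior, $S$ is an observation at level $t$, and $\mathbb E[\Xi\mid S]$ is its denoiser. Hence
$$\mathbb E_\nu\|m_t(S)-m_t^0(S)\|^2=(\mathbb E_\nu-\mathbb E_{\nu_0})\big[(\Xi-m_t^0(S))\cdot(m_t(S)-m_t^0(S))\big].$$
The integrand has second moment $O_\delta(d^2)$ under both laws. By (14), the two laws of $S_*$ are exponentially close, and hence so are those of $(\Xi,S)$. The error is therefore exponentially small, uniformly in $t\le1-\delta$.

For $t>1-\delta$, the oracle returns the posterior mean conditioned on the atoms compatible with $v$, or $0$ if there are none. Its mean squared error is at most
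$$Cd\,\mathbb P(Y\text{ is not compatible with }tY+Z).$$
The cosine between $Y_b$ and $tY_b+Z_b$ increases with $t$. At $t=1-\delta$ and under $\nu_0$, it concentrates exponentially around a value at least $r_b-\delta$. By Markov's inequality, for most $\nu$ the error is exponentially small, uniformly in $t>1-\delta$.

*Step 3: the algorithm does not find hidden atoms.* For $0<r<1$, a spherical cap $\{\cos\ge r\}$ in $\mathbb R^m$ has measure at most $(1-r^2)^{(m-1)/2}$. The two blocks are independent under $\nu_0$. So, for all $X$ and $v$,
$$\nu_0(\text{hidden and compatible with }v)\le\sum_{b}\big(1-(r_b+0.01)^2\big)^{\frac{n_b-1}2}\big(1-(r_{3-b}-2\delta)^2\big)^{\frac{n_{3-b}-1}2}.$$
Recall that $1-r_b^2=1/(1+\lambda_b)$. For sufficiently small $\delta$, the right side is thus at most $e^{-c_0d}/K$ for some $c_0>0$. Every ball of radius $c_1\sqrt d$ has $\nu_0$-measure at most $(Cc_1)^d$, which is also at most $e^{-c_0d}/K$ for small $c_1$.

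Condition on $X$, the seed of the algorithm, the indices of the hidden atoms and the values of all other atoms. Run the algorithm with the hidden atoms deleted from the oracle. Its queries and output are now fixed, while the hidden atoms are independent with law $\nu_0(\,\cdot\mid\text{hidden})$.

Given $X$, the expected number of hidden atoms is $K\nu_0(\text{hidden})$. By a union bound, except with probability $(e^{cd}+1)e^{-c_0d}$, no hidden atom is compatible with a query of this run or lies within $c_1\sqrt d$ of its output. On this event, the run coincides with the run on the true oracle, because each answer depends only on the compatible atoms.

Take $c<c_0$. By Markov's inequality, for most $\nu$ the output is farther than $c_1\sqrt d$ from every hidden atom with probability $1-o(1)$. Fix one $\nu$ for which this statement and Steps 1 and 2 all hold. By (15),
$$\mathbb E\|\hat Y-T(X)\|^2\ge(p_0-o(1))\,c_1^2d .$$
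Decreasing $c$ if necessary completes the proof. ∎
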